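# On Exact Ranking from Noisy Comparisons with Near-Ties: Improved Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering the exact ranking of $n$ items from adaptively chosen noisy pairwise comparisons, assuming only that the better item wins with probability above $1/2$. Existing bounds either charge each item for its smallest gap to *any* other item, or charge $n$ times for each *adjacent* pair. We make three contributions. (i) We give an algorithm that needs no knowledge of the instance. Up to logarithmic factors, its sample complexity is never above either bound, and it can be below both by a factor of $n$. (ii) Its $\log(1/\delta)$ term, for error probability $\delta$, is optimal up to a constant on every instance. (iii) We prove lower bounds showing that, for every graph of reliably comparable pairs, it is minimax optimal up to logarithmic factors, even against algorithms that are told the graph.

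## 1 Introduction

### 1.1 Background and motivation

Two items can be far apart in a ranking and still be nearly tied when compared directly. A viewer may easily order similar films, for example, and yet be undecided between a documentary and a comedy. Such a pair never has to be resolved, because the adjacent pairs determine the ranking. However, the learner does not know which pairs are adjacent or which are nearly tied.

The Iterative-Insertion-Ranking (IIR) algorithm of Ren, Liu and Shroff [16] has a bound that diverges as soon as one pair approaches a tie. Probe-Rank [14] avoids this, but its bound is always at least quadratic in $n$. We show that both drawbacks can be avoided, with a cost governed by how the near-ties are arranged.

### 1.2 Models and problem statement

We use the pairwise model of [16]. There are $n\ge2$ items, and $i$ beats $j$ with unknown probability $p_{ij}=1-p_{ji}$.

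*Assumptions.* **A1)** Comparisons are independent. **A2)** There is a true ranking $r_1\succ\cdots\succ r_n$. **A3)** $i\succ j$ if and only if $p_{ij}>1/2$.

Let $\Delta_{ij}=|p_{ij}-1/2|$ and $\Delta_i=\min_{j\ne i}\Delta_{ij}$. Let $\tilde\Delta_i$ be the minimum of $\Delta_{ij}$ over the items $j$ adjacent to $i$ in the true ranking, and put $H=\sum_i\tilde\Delta_i^{-2}$. Logarithms are natural unless a base is shown. The notations $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

**Problem (Exact ranking).** Given $\delta\in(0,1/2)$, output the true ranking with probability at least $1-\delta$. An algorithm that does so on every instance is *$\delta$-correct*.

**Definition 1 (Block complexities).** For a symmetric nonnegative matrix $D$ and $\epsilon>0$, let
$$\Gamma(D,\epsilon)=\max_{\mathcal P}\sum_{J\in\mathcal P}\sum_{i\in J}\frac{|J|-1}{\epsilon^2+\sum_{j\in J\setminus\{i\}}D_{ij}^2},$$
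where $\mathcal P$ ranges over families of disjoint subsets of $[n]$, called *blocks*, each of size at least two. Define $\Gamma_\infty(D,\epsilon)$ in the same way, with the innermost sum replaced by $(|J|-1)\max_{j\in J\setminus\{i\}}D_{ij}^2$.

Informally, the term of $i$ is the cost of finding an informative opponent inside its block.

**Definition 2 (Instance complexity).** Let $\alpha(\epsilon)$ be the largest size of a set whose pairwise gaps are all below $\epsilon$. Let $\kappa_{r_1}=0$ and
$$\kappa_{r_b}=\max_{1\le s<b}\ \frac{s}{\sum_{a=b-s}^{b-1}\Delta_{r_ar_b}^2}\quad(b\ge2),\qquad K=\sum_i\kappa_i .$$
With $\Delta=(\Delta_{ij})$, define
$$U_1(\epsilon)=\Gamma(\Delta,\epsilon)+n\sum_{i:\tilde\Delta_i<\epsilon}\tilde\Delta_i^{-2},\qquad U_2(\epsilon)=\alpha(\epsilon)\,(n\epsilon^{-2}+K),$$
and $U=\inf_{0<\epsilon\le1/2}\min\{U_1(\epsilon),U_2(\epsilon)\}$.

Evaluating $U_1$ at $\epsilon=\min_i\tilde\Delta_i$ and at $\epsilon=1/2$, and using $H\ge4n$, gives
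$$U\le\min\Big\{\sum_i\Delta_i^{-2},\ 2nH\Big\}.\tag{1}$$
Taking $\lfloor n/2\rfloor$ blocks of size two shows that $U\ge\max\{n,4\}$.

### 1.3 Main results

First, for every matrix $D$, an algorithm that is promised $\Delta_{ij}\ge D_{ij}$ and $\tilde\Delta_i\ge\epsilon$ needs $\Omega(\Gamma_\infty(D,\epsilon))$ comparisons in the worst case (Theorem 1).

Second, if $D$ encodes an arbitrary graph of reliable pairs and arbitrary per-item noise levels, this lower bound is $\Omega(\Gamma(D,\epsilon)/\log n)$ (Theorem 2).

Third, our main result is a $\delta$-correct algorithm with expected sample complexity $O(H\log(1/\delta)+U\log^9U)$ (Theorem 8). The table compares the bounds, omitting logarithmic factors. Its last two rows are derived in Appendix A.

| Instances | IIR [16] | Probe-Rank [14] | This paper | Lower bound |
|---|---|---|---|---|
| Any instance | $\sum_i\Delta_i^{-2}$ | $nH$ | $U$, see (1) | $H$ |
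| Worst case with $\tilde\Delta_i\ge\epsilon$ and $\alpha(\epsilon)\le a$, where $2\le a\le n$ | unbounded | $n^2/\epsilon^2$ | $na/\epsilon^2$ | $na/\epsilon^2$ |
| Independent uniform gaps | $n^4$ | $n^3$ | $n^2$ | $n^2$ |

## 2 Related works

Feige et al. [6] settled the case of a known common lower bound on all gaps. For unknown and unequal gaps, Ren, Liu and Shroff [16] showed that IIR uses
$$O\Big(\sum_i\Delta_i^{-2}\big(\log\log\Delta_i^{-1}+\log(n/\delta)\big)\Big)$$
comparisons with probability $1-\delta$. Their lower bound implies that, for $\delta<1/12$, every $\delta$-correct algorithm needs
$$\Omega(H\log(1/\delta))\tag{2}$$
expected comparisons on every instance. The two bounds nearly agree under strong stochastic transitivity, where $\Delta_i=\tilde\Delta_i$. Otherwise they can be arbitrarily far apart.

Lou et al. [14] obtained $\tilde O(nH)$ with Probe-Rank. Jin et al. [10] extended this to multiple oracles and proved a matching worst-case lower bound for approximate ranking. A quadratic lower bound already appears in [5]. These lower bounds allow arbitrary near-ties. Our bounds describe the range between that worst case and the absence of near-ties.

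In *generalized sorting* [8, 13], comparisons are restricted to a known graph that contains all adjacent pairs. Daliri and Mackey [2], refining work of Khanna, Putterman and Song, solve it with $O(n\log n)$ comparisons. Here the informative pairs must be discovered, and Theorem 1 shows that this can cost much more. In poset sorting [3], every comparable pair can be queried directly, whereas here two items joined by a path of large gaps may themselves be nearly tied.

Our algorithm borrows several ideas:

- Building chains and then merging them is used for sorting with known comparison costs in [7, 9].
- Extracting the best item by eliminating the other candidates is used in [13].
- Lemma 4 is a many-pairs version of an argument of Aires and Kahn [1], which continues the geometric approach of [11].
- Move-to-front lists are analyzed in [17], and guessing followed by verification is used in [12].

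## 3 Lower bound analysis

### 3.1 Generic lower bound

For a symmetric matrix $D$ with entries in $[0,1/4]$ and $\epsilon\in(0,1/4]$, let $\mathcal C(D,\epsilon)$ be the class of instances with $\Delta_{ij}\ge D_{ij}$ for all $i\ne j$ and $\tilde\Delta_i\ge\epsilon$ for all $i$.

**Theorem 1 (Lower bound for pairwise ranking).** *Suppose an algorithm, possibly depending on $D$ and $\epsilon$, is correct with probability at least $3/4$ on every instance of $\mathcal C(D,\epsilon)$. Then it uses $\Omega(\Gamma_\infty(D,\epsilon))$ expected comparisons on some instance of this class.*

*Proof sketch.* In each block, we hide a third of the items at random positions among the others. Until a hidden item has been compared often enough, its comparisons inside the block are hard to distinguish from fair coins. Full proofs of all statements are in Appendix B.

### 3.2 Model-specific lower bound

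Let $G$ be a graph on $[n]$ whose edges are promised to have gap at least $\epsilon$, and let $d_i\in[0,1/4]$ be a promised lower bound on $\Delta_i$. The *graph model* is the class $\mathcal C(D,\epsilon)$ with
$$D_{ij}=\max\{\epsilon\,\mathbb 1[ij\in G],\ d_i,\ d_j\}.$$
A complete graph gives the setting of [6], and the $d_i$ are the parameters in the bound of [16]. An empty graph with $d=0$ constrains only adjacent gaps, as in [14].

**Theorem 2 (Lower bound for the graph model).** *In the graph model, $\Gamma_\infty(D,\epsilon)=\Omega(\Gamma(D,\epsilon)/\log n)$.*

## 4 Algorithms and the upper bound for pairwise ranking

The algorithm partitions the items into sorted chains, merges the chains, and verifies the result. The first two steps use a guess $T=2^L$ of the complexity, with parameters $\lambda=1920L$ and $\Lambda=384L$.

We call $T$ *sufficient* if, for some $\epsilon\in(0,1/2]$, either $T\ge24U_1(\epsilon)$ (**Case 1**) or $T\ge24U_2(\epsilon)$ (**Case 2**). The analysis fixes one such $\epsilon$ and case, neither of which is known to the algorithm. A sufficient $T$ satisfies $T\ge\max\{n,96\}$ and $\sum_{s\le T}1/s\le L$.

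**Comparing at an unknown noise level.** Give each pair a *tape* of $T$ *units*, each consisting of $12L$ independent comparison outcomes. Outcomes are sampled when first read and reused afterwards. We charge for every reading, including repeated ones. Let $\hat p^{\,m}_{ij}$ be the fraction of wins of $i$ in the first $m$ units.

> **Subroutine 1: Randomized-Comparison$(i,j,\beta)$ (RC)**
>
> 1. Draw an exponential random variable $E$ with mean 1.
> 2. For $m=1,\dots,\min\{\lfloor\beta/E\rfloor,T\}$, read unit $m$. If $|\hat p^{\,m}_{ij}-\frac12|\ge\frac1{2\sqrt m}$, return the empirical winner and the *score* $Em$.
> 3. Return *unsure*.

Let $c_{ij}$ be the first $m\le T$ that passes the test in Line 2, or $\infty$ if none does. Put $w_{ij}=1/c_{ij}$. The tapes are *good* if $|\hat p^{\,m}_{ij}-p_{ij}|<1/(2\sqrt m)$ for all pairs and all $m\le T$.

**Lemma 3 (Theoretical performance of RC).** *Let $T$ be sufficient. The tapes are good with probability at least $1-T^{-3}$. Given good tapes, $w_{ij}\ge(\Delta_{ij}^2-1/T)/2$. Moreover, RC never returns a wrong winner, returns a winner with probability $1-e^{-\beta w_{ij}}$, and reads at most $\beta L$ units in expectation.*

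**Building chains.** For a partial order $P$, let $e(P)$ be its number of linear extensions. A pair is *balanced* if each of its two orders occurs in at least a quarter of the extensions.

**Lemma 4 (Chains or balanced blocks).** *Let $P$ have $N$ items and let $m\ge2$ be an integer. At least one of the following holds.*

*(a) At most $160m$ disjoint chains cover at least $N/4$ items.*

*(b) Disjoint blocks of size $m$ cover at least $N/4$ items, and every pair inside a block is balanced.*

> **Subroutine 2: Chain-Building (CB)**
>
> Set $S\gets[n]$. While $S\ne\emptyset$, perform the following *pass*.
>
> 1. Set $N\gets|S|$. Let $P$ be the order on $S$ with no relations, and let $\mathcal F$ consist of the $N$ singletons.
> 2. For $16NL$ rounds, do the following for each power of two $m\in[2,N]$.
>    - If (a) holds, take such a family of chains. Store it as $\mathcal F$ if it has fewer chains than $\mathcal F$.
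>    - Otherwise take blocks as in (b), containing $Q$ pairs in total. Call RC$(i,j,T/(NQ))$ on each of these pairs, and add the answers and their transitive consequences to $P$.
> 3. Append the chains of $\mathcal F$ to the output and remove their items from $S$.

Number the output chains $C_1,\dots,C_k$ in order, and let $j(u)$ be the index of the chain containing $u$.

**Lemma 5 (Theoretical performance of CB).** *Fix a sufficient $T$ and good tapes. CB reads $O(TL^4)$ units in expectation and returns correctly sorted chains. With probability at least $1-1/T$,*
$$\sum_{u:\,j(u)>\lambda}j(u)\le4\lambda\epsilon^2T\ \text{ in Case 1},\qquad k\le\lambda\alpha(\epsilon)\ \text{ in Case 2}.\tag{3}$$

**Merging chains.** Ordinary merging fails because two chain heads may be nearly tied. We instead rule out a head by finding any remaining item that beats it, which we call its *blocker*. A blocker may lie deep in another chain. Heads share the cost of locating the useful chains through move-to-front lists.

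An item is *free* if it is the best remaining item of its chain and has no remaining blocker. For every budget $B\in\{1,2,4,\dots\}$, keep a list $\mathcal L_B$ of the chains, initially $C_1,\dots,C_k$. Let $\mathrm{dep}(u)$ be the position of $u$ among the remaining items of its chain, starting from 1. Put
$$\pi_B(u)=\min\{j(u),\ \text{position of }C_{j(u)}\text{ in }\mathcal L_B\},\qquad\rho_B(u)=\min\{n,\ \mathrm{dep}(u)\,\pi_B(u)\}.$$

> **Subroutine 3: Move-to-Front-Merging (MFM)**
>
> Set all counters $\nu_h\gets0$. While items remain:
>
> 1. If exactly one item is free, append it to the ranking and remove it.
> 2. Otherwise, *activate* a free item $h$ with the smallest counter:
>    - Set $B\gets2^{\lfloor\nu_h/\Lambda\rfloor}$ and increase $\nu_h$ by one.
>    - Call RC$(u,h,B/\rho_B(u))$ for every remaining $u\ne h$.
>    - If some calls return their item $u$ as the winner, choose the one with the least score. Make it the blocker of $h$ and move its chain to the front of $\mathcal L_B$.

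**Lemma 6 (Search costs).** *Every $i$ with $\tilde\Delta_i\ge\epsilon$ has $\kappa_i\le12\Gamma(\Delta,\epsilon)$. The sum of $\kappa_i$ over these items is $O(\Gamma(\Delta,\epsilon)\log^2n)$. Consequently, $H\le2K=O(U\log^2n)$.*

**Lemma 7 (Theoretical performance of MFM).** *Fix a sufficient $T$, good tapes, and correctly sorted chains satisfying (3). MFM returns the true ranking and reads $O(TL^8)$ units in expectation.*

By Lemmas 3, 5 and 7 and Markov's inequality, there is a universal constant $C_0$ with the following property. For every sufficient $T$, CB followed by MFM returns the true ranking after reading at most $C_0TL^9$ outcomes, with probability at least $15/16$.

> **Algorithm 4: Chain-Merge-Verify (CMV)**
>
> For $W=2,4,8,\dots$:
>
> 1. Let $L\ge1$ be the largest integer with $C_02^LL^9\le W$. If there is none, go to the next $W$.
> 2. Run CB and MFM with $T=2^L$ and fresh tapes. Go to the next $W$ if they try to read more than $W$ outcomes, create a cycle, or find no free item.
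> 3. Put $\ell=\log(W^2/\delta)$. For each consecutive pair of the proposed ranking, make fresh comparisons until, after $t$ of them, the proposed better item has won a fraction at least $1/2+\sqrt{\ell/(2t)}$. Go to the next $W$ if this needs more than $W$ comparisons in total.
> 4. Return the proposed ranking.

**Theorem 8 (Theoretical performance of CMV).** *CMV is $\delta$-correct. On every instance satisfying A1–A3, its expected number of comparisons is*
$$O\big(H\log(1/\delta)+U\log^9U\big).$$

Every instance of $\mathcal C(D,\epsilon)$ has $U\le\Gamma(D,\epsilon)\le n^2/\epsilon^2$. Combining Theorems 1, 2 and 8 with (2) therefore gives the following.

**Corollary 9 (Optimality for every graph).** *Let $\delta<1/12$. For every $G$, $d$ and $\epsilon$, the worst-case expected cost of CMV over the graph model is within a factor $O(\log^{10}(n/\epsilon))$ of that of every $\delta$-correct algorithm, including those designed for this $G$, $d$ and $\epsilon$.*

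**Remark.** (i) By (2), the first term in Theorem 8 is optimal up to a constant on every instance. (ii) Interleaving CMV with IIR and Probe-Rank, each with error $\delta/3$, retains their bounds without extra logarithms. (iii) Interleaving $O(\log(1/\delta))$ independent copies that share the error budget turns our expectation bound into one holding with probability $1-\delta$. By Markov's inequality, this costs a further factor $O(\log(1/\delta))$.

## 5 Conclusion

We gave an exact ranking algorithm that can improve both known upper bounds by polynomial factors. Together with our lower bounds, it determines the complexity of every graph model up to logarithmic factors. For general $D$, the quantities $\Gamma_\infty$ and $\Gamma$ may differ, and we do not determine the optimal complexity of every individual instance. We count only comparisons and make no claim about running time. The exponent 9 has not been optimized.

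# Supplementary material

## A Further discussions

### A.1 Small sets of mutually near-tied items

Suppose $\tilde\Delta_i\ge\epsilon$ for all $i$ and $\alpha(\epsilon)\le a$, where $2\le a\le n$ and $\epsilon\le1/4$. In a block $J$, join the pairs with gap at least $\epsilon$. The Caro–Wei inequality gives $\sum_{i\in J}(1+\deg_Ji)^{-1}\le a$. Hence $U\le\Gamma(\Delta,\epsilon)\le na/\epsilon^2$.

Conversely, let $d=0$ and let $G$ be complete multipartite, with $\lfloor n/a\rfloor$ parts of size $a$ and at most one smaller part. Every instance of this graph model has $\alpha(\epsilon)\le a$. Using the full parts as blocks gives $\Gamma_\infty\ge na/(4\epsilon^2)$. The minimax complexity at constant confidence is therefore $\tilde\Theta(na/\epsilon^2)$.

### A.2 Independent random gaps

Draw the $\Delta_{ij}$ independently and uniformly from $(0,1/2)$. By union bounds and Hoeffding's inequality, both of the following hold with probability $1-o(1)$:

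- $\alpha(1/4)=O(\log n)$.
- For all $b$ and $24\log n\le s<b$, at least $s/4$ of the $s$ items immediately above $r_b$ have gap at least $1/4$ to it.

Then $\kappa_i\le64+24\tilde\Delta_i^{-2}\log n$, so $U\le U_2(1/4)=O(H\log^2n)$. Thus CMV matches the instance-wise bound (2) up to logarithmic factors.

Each $\Delta_{ij}^{-2}$ has tail $2x^{-1/2}$. Hence $H$ has order $n^2$ and $\sum_i\Delta_i^{-2}$ has order $n^4$, in probability. This gives the last row of the table.

## B Proofs

### B.1 Proof of Theorem 1

**Step 1: a random instance.** Take a family attaining $\Gamma_\infty$. For $i$ in a block $J$, its term is
$$z_i=\Big(\frac{\epsilon^2}{|J|-1}+\max_{j\in J\setminus\{i\}}D_{ij}^2\Big)^{-1}.$$
Place the blocks one after another in a fixed order, followed by the other items in a fixed order.

In each block, call the $\lceil|J|/3\rceil$ items with the largest $z_i$ *hidden*, and fix an order of the rest. Insert the hidden items uniformly at random into distinct slots of this order. The two ends count as slots.

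A pair in the same block with at least one hidden item gets gap $\max\{D_{ij},\epsilon\}$ if it is adjacent, and $\max\{D_{ij},\epsilon/\sqrt{|J|-1}\}$ otherwise. All other pairs get gap $1/4$. The instance belongs to $\mathcal C(D,\epsilon)$.

**Step 2: one hidden item.** Fix a hidden $i\in J$ and condition on the slots of all other hidden items. The slot $s$ of $i$ is uniform among
$$F=|J|-2\lceil|J|/3\rceil+2\ge\max\{2,|J|/3\}$$
slots. Only comparisons between $i$ and $J\setminus\{i\}$ depend on $s$. Let $N_i$ count them. Each $j\in J\setminus\{i\}$ is adjacent to $i$ for at most two slots, so the average of $\Delta_{ij}^2$ over $s$ is at most
$$D_{ij}^2+\frac{\epsilon^2}{|J|-1}+\frac{2\epsilon^2}F\le\frac7{z_i}.$$

Halt the algorithm without output when it is about to make $N_i>\tau:=z_i/672$. Let $\mathbb P_s$ be the law of its transcript for slot $s$. Let $\mathbb Q$ be the law when the comparisons counted by $N_i$ are fair coins.

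For $x\le1/4$, the Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12\pm x)\le3x^2$. Since $\mathbb Q$ does not depend on $s$, the chain rule gives
$$\frac1F\sum_s\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_s)\le\frac{21\tau}{z_i}=\frac1{32}.$$
This holds at every finite horizon and hence for the whole transcript. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$.

The events "the output is the ranking for slot $s$" are disjoint, so their average $\mathbb Q$-probability is at most $1/2$. The halted algorithm therefore succeeds with average probability at most $5/8$. The original succeeds with probability at least $3/4$. Thus $\mathbb P(N_i>\tau)\ge1/8$ and $\mathbb EN_i\ge\tau/8$.

**Step 3: summation.** Each comparison is counted in at most two of the $N_i$, and the hidden items carry at least a third of $\sum_iz_i$. The expected cost on the random instance is therefore $\Omega(\Gamma_\infty)$. ∎

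### B.2 Proof of Theorem 2

Fix a block $J$ of size $N$, and let $x_i$ be the term of $i$ in $\Gamma$. The terms below $\max_ix_i/N$ sum to at most $\max_ix_i$. So for some $y>0$, the set $V=\{i\in J:y\le x_i<2y\}$ satisfies $y|V|=\Omega(\sum_ix_i/\log n)$. It suffices to find disjoint sub-blocks of $J$ contributing $\Omega(y|V|)$ to $\Gamma_\infty$.

For $i\in V$, with degrees taken in $G[J]$, the inequality $x_i\ge y$ gives
$$\epsilon^2(1+\deg i)\le\frac{N-1}y,\qquad d_i^2\le\frac1y,\qquad\sum_{j\in J\setminus\{i\}}d_j^2\le\frac{N-1}y.$$
Hence $J'=\{j\in J:d_j^2\le2/y\}$ contains $V$, and $|J'|-1\ge(N-1)/2$.

If $y\epsilon^2\le8$, use the single block $J'$. Each $i\in V$ contributes at least $y/16$.

Otherwise put $m=\lfloor y\epsilon^2/8\rfloor+1$. Then $2\le m\le|J'|$ and $m-1\ge y\epsilon^2/16$. Choose $\lfloor|J'|/m\rfloor$ disjoint $m$-subsets of $J'$ uniformly at random. An item $i\in V$ is covered with probability at least $1/2$. Given this, its expected number of $G$-neighbors in its subset is at most
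$$\deg i\cdot\frac{m-1}{|J'|-1}\le\frac14.$$
So with probability at least $3/8$ it is covered and has no such neighbor. It then contributes at least $(16/y+2/y)^{-1}=y/18$. Some choice of subsets therefore contributes at least $y|V|/48$. ∎

### B.3 Proof of Lemma 3

By Hoeffding's inequality, each pair and each $m$ violates goodness with probability at most $2e^{-6L}\le2T^{-6}$. A union bound over at most $T^3/2$ choices proves the first claim.

On good tapes, a passed test has the correct sign, and the test passes whenever $m\ge\Delta_{ij}^{-2}$. Thus $c_{ij}\le2\Delta_{ij}^{-2}$ if $\Delta_{ij}^2\ge1/T$. Otherwise the bound on $w_{ij}$ is trivial.

RC returns a winner exactly when $Ec_{ij}\le\beta$. Its expected number of units is at most $\sum_{m\le T}\mathbb P(E\le\beta/m)\le\beta L$. ∎

### B.4 Proof of Lemma 4

We use Dilworth's theorem and two known facts.

- For every antichain $A$, $\sum_{i\in A}e(P-i)\le e(P)$ ([4]; see [1, Theorem 5.6]).
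- A nonconstant linear function $Y$ of a uniform point of a convex body has a log-concave density. If $\sigma$ is its standard deviation, this density is at most $1/\sigma$, and each side of $\mathbb EY$ has probability at least $1/e$ [15, Theorem 5.1, Lemmas 5.4 and 5.5].

If $N\le160m$, singletons give (a). Otherwise let $f_i=e(P-i)/e(P)$. By the first fact, the items with $f_i\ge1/(160m)$ contain no antichain of size above $160m$. If there are at least $N/4$ of them, Dilworth's theorem gives (a). So assume that more than $3N/4$ items have $f_i<1/(160m)$, and call them *loose*.

Let $X$ be uniform on the order polytope
$$\{x\in[0,1]^N:x_i\le x_j\text{ whenever }i\text{ is above }j\text{ in }P\}.$$
Its volume is $e(P)/N!$, and the coordinates of $X$ are ordered as a uniform linear extension.

Divide $[0,1]$ into $\lfloor N/(2m)\rfloor$ equal cells, each of length at most $4m/N$. Group the loose items by the cell containing $\mathbb EX_i$, and split each group into blocks of size $m$. At most $N/2$ loose items are left over, so the blocks cover at least $N/4$ items.

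Let $i,j$ share a block and put $Y=X_i-X_j$. Given the other coordinates, $X_i$ is uniform on an interval of some length $Z$. Deleting coordinate $i$ projects the polytope onto that of $P-i$. Under the uniform measure on this projection, the mean of $Z$ is the ratio of volumes, $1/(Nf_i)$. Under the law of $X$, the projection is weighted by $Z$, which can only increase the mean. Hence
$$\sigma\ge\sqrt{\mathbb EZ^2/12}\ge\frac1{4Nf_i}\ge\frac{40m}N\ge10\,|\mathbb EY|.$$
By the second fact, each sign of $Y$ has probability at least $1/e-1/10>1/4$. This proves (b). ∎

### B.5 Proof of Lemma 5

The chains are correct by Lemma 3. Each pass removes at least a quarter of $S$, so there are at most $3L$ passes. Each reads at most $16NL\cdot L\cdot(T/N)L=16TL^3$ units in expectation.

**Step 1: a block size at which progress is likely.** Consider a pass with $N$ items. For disjoint $m$-blocks covering at least $N/4$ items, let $\mu$ be the average of $\Delta_{ij}^2$ over pairs inside blocks.

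In Case 1, let $m$ be the least power of two with $m\ge1+\epsilon^2T/N$. The inequality between arithmetic and harmonic means gives
$$\frac T{24}\ge\Gamma(\Delta,\epsilon)\ge\frac{N/4}{\epsilon^2/(m-1)+\mu}.$$
Hence $\mu\ge5N/T$.

In Case 2, let $m$ be the least power of two with $m\ge2\alpha(\epsilon)$. By Turán's theorem, the pairs with gap at least $\epsilon$ in a block form a graph of average degree at least $m/\alpha(\epsilon)-1\ge m/(2\alpha(\epsilon))$. Hence $\mu\ge\epsilon^2/(2\alpha(\epsilon))\ge12N/T$.

In both cases, Lemma 3 shows that the average of $w_{ij}$ over these pairs is at least $N/T$. So whenever (a) fails for this $m$, some call returns a winner with conditional probability at least $1-1/e>1/2$.

**Step 2: the pass outputs at most $160m$ chains.** This is immediate if $m>N$. Otherwise, each success multiplies $e(P)$ by at most $3/4$, so there are at most $\log_{4/3}N!\le3NL$ successes. The probability that (a) fails for this $m$ in all rounds is at most
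$$\mathbb P\big(\mathrm{Bin}(16NL,\tfrac12)\le3NL\big)\le e^{-3NL}\le T^{-3}.$$
Thus, with probability at least $1-1/T$, every pass outputs at most $160m$ chains for its own $m$.

**Step 3: summation.** In Case 2, $k\le3L\cdot160\cdot4\alpha(\epsilon)=\lambda\alpha(\epsilon)$.

In Case 1, a pass of size $N$ outputs at most $320(1+\epsilon^2T/N)$ chains. Each pass has size at most $3/4$ of the previous one. So every item $u$ removed in this pass has
$$j(u)\le\lambda/2+1280\epsilon^2T/N.$$
If $j(u)>\lambda$, then $j(u)\le2560\epsilon^2T/N$. Summing over at most $N$ items per pass and at most $3L$ passes proves (3). ∎

### B.6 Proof of Lemma 6

Identify items with their ranks and write $\Gamma=\Gamma(\Delta,\epsilon)$. For $b\ge2$ with $\tilde\Delta_b\ge\epsilon$, write $\kappa_b=s/M_b$, where $s$ attains the maximum and $M_b=\sum_{a=b-s}^{b-1}\Delta_{ab}^2\ge\epsilon^2$. Assign to $b$ the power of two $\ell$ with $2\ell-1\le s<4\ell-1$.

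Fix $\ell$ and let $I_q=\{(q-1)\ell+1,\dots,q\ell\}$. If $b\in I_q$ is assigned $\ell$, then $q\ge2$, and $M_b$ includes the terms of all ranks smaller than $b$ in $I_{q-1}\cup I_q$.

List the items of $I_q$ assigned $\ell$ as $b_1,b_2,\dots$, in increasing order of $M_b$. Let $J_m=I_{q-1}\cup\{b_1,\dots,b_m\}$. In this block, the denominators of $b_1,\dots,b_m$ sum to at most
$$m\epsilon^2+2\sum_{i\le m}M_{b_i}\le3mM_{b_m}.$$
Their numerators are at least $\ell$. By the inequality between arithmetic and harmonic means, the contribution $v(J_m)$ of this block satisfies
$$v(J_m)\ge\frac{\ell m}{3M_{b_m}}\ge\frac{m\kappa_{b_m}}{12}.$$
Hence $\kappa_{b_m}\le12\Gamma$ and $\sum_m\kappa_{b_m}\le12(1+\log n)\max_mv(J_m)$.

For fixed $\ell$ and fixed parity of $q$, the maximizing blocks are disjoint. There are at most $\log_2n$ values of $\ell$, which proves the bound on the sum.

Finally, $\kappa_i\le n\tilde\Delta_i^{-2}$ for all $i$, so $K=O(U_1(\epsilon)\log^2n)$. Also $K\le U_2(\epsilon)$ and $H\le2\sum_{b\ge2}\Delta_{b-1,b}^{-2}\le2K$. ∎

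### B.7 Proof of Lemma 7

The best remaining item is always free, so items are output in the true order. Call an activation *proper* if the activated item is not the best remaining one. Let $n_B$ count proper activations with budget $B$, and put $Y=\sum_BBn_B$.

We first show that $\mathbb EY=O(TL^4)$. To keep expectations finite, stop after an arbitrary fixed number of activations. The bounds do not depend on this number, so monotone convergence removes the restriction.

**Step 1: one proper activation.** Suppose $t$ items have been output and $h=r_b$ is activated with budget $B$. Put
$$A=\{r_{t+1},\dots,r_{b-1}\},\qquad g=|A|,\qquad M=\sum_{u\in A}w_{uh}.$$
We call $w_{uh}$ the *weight* of $u$. Sufficiency of $T$, Lemma 6 and the bound $\kappa_h\le n\tilde\Delta_h^{-2}$ give $\kappa_h\le T/2$. Thus $\sum_{u\in A}\Delta_{uh}^2\ge g/\kappa_h\ge2g/T$, and Lemma 3 yields
$$M\ge\frac14\sum_{u\in A}\Delta_{uh}^2\ge\max\Big\{\frac g{4\kappa_h},\frac{\tilde\Delta_h^2}4\Big\}.\tag{4}$$
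Nonzero weights lie in $[1/T,1]$, so $1/T\le M\le T$.

Let $E_u$ be the exponential variable of the call on $u$. The variables $E_uc_{uh}$, for $u\in A$, are independent exponentials with rates $w_{uh}$. Item $u$ becomes the blocker if its variable is the smallest and is at most $B/\rho_B(u)$. Therefore, given the past,
$$\mathbb P(u\text{ becomes the blocker})\ge\frac{w_{uh}}M\big(1-e^{-BM/\rho_B(u)}\big)\ge\frac{w_{uh}}{2M}\min\Big\{1,\frac{BM}{\rho_B(u)}\Big\}.\tag{5}$$

**Step 2: three types of proper activation.** Define
$$\theta_h=\begin{cases}4\lambda\kappa_h&\text{in Case 1, if }\tilde\Delta_h\ge\epsilon,\\4n\tilde\Delta_h^{-2}&\text{in Case 1, if }\tilde\Delta_h<\epsilon,\\4\lambda\alpha(\epsilon)\kappa_h&\text{in Case 2}.\end{cases}$$
By Lemma 6, $\sum_h\theta_h=O(TL^3)$. A proper activation is

- *cheap* if $B<\theta_h$;
- *covering* if it is not cheap and the items $u\in A$ with $\rho_B(u)\le BM$ have total weight at least $M/2$;
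- *learning* otherwise.

The type is determined before the activation draws its random variables. Each item uses each budget at most $\Lambda$ times, so cheap activations contribute at most $2\Lambda\sum_h\theta_h=O(TL^4)$ to $Y$.

**Step 3: covering activations.** For $u\in A$, let $M_u$ be the total weight of the items strictly between $u$ and $h$. The items with $M_u>3M/4$ form an initial segment of $A$ of weight below $M/4$. By (5), a covering activation therefore chooses a blocker with $M_u\le3M/4$ with probability at least $1/8$.

Item $h$ is not activated again until its blocker has been output. So after such a choice, the value of $M$ at any later proper activation of $h$ is at most $3/4$ of its current value. As $M\in[1/T,T]$, this happens at most $6L$ times per item. From any stopping time onward, $h$ thus has at most $48L$ covering activations in expectation.

An item with a proper activation at budget $B\ge2$ has already had $\Lambda$ activations at budget $B/2$, all of them proper. Hence there are at most $n_{B/2}/\Lambda$ such items. Apply the preceding bound at the first proper activation of each item at each budget. The expected contribution of covering activations to $Y$ is at most
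$$48Ln+\sum_{B\ge2}B\,\frac{48L}\Lambda\,\mathbb En_{B/2}=48Ln+\tfrac14\mathbb EY.$$

**Step 4: learning activations.** Suppose $B\ge\theta_h$. For the second choice of $\theta_h$, (4) gives $BM\ge n$. For the third, (3) and (4) give $BM\ge kg$. Every $u\in A$ has $\mathrm{dep}(u)\le g$, so $\rho_B(u)\le\min\{n,kg\}$, and these activations are covering.

Learning activations therefore occur only in Case 1 with $\tilde\Delta_h\ge\epsilon$. For them, (4) gives
$$BM\ge\lambda\max\{g,g_B\},\qquad\text{where }g_B:=\frac{B\epsilon^2}{4\lambda}.\tag{6}$$
They also require $BM<n$, hence $B<T^2$. So only $2L$ budgets are involved. For each of them, define the nonnegative potential
$$\Phi_B=\sum_{a>t:\ j(r_a)>\lambda}\frac{\pi_B(r_a)}{\max\{a-t,\ g_B\}}.$$

*Increases.* While $r_a$ remains, its coefficient is nondecreasing in $t$ and at most $1/g_B$. Also $\pi_B(r_a)\le j(r_a)$. By (3), the initial value of $\Phi_B$ plus all increases caused by outputs is at most
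$$4\lambda\epsilon^2T/g_B=16\lambda^2T/B.$$
A move in $\mathcal L_B$ raises $\pi_B$ by at most one on the other chains, which adds at most $\sum_{s\le n}1/s\le L$. Only proper activations cause moves.

*Decreases.* Suppose a learning activation chooses a blocker $u$ with $\rho_B(u)>BM$. By (6) and $\mathrm{dep}(u)\le g$, we have $j(u)\ge\pi_B(u)>\lambda$. The first $\mathrm{dep}(u)$ remaining items of its chain lie in $A$, and their values of $\pi_B$ drop to one. The terms of this chain thus decrease by at least
$$\frac{\mathrm{dep}(u)(\pi_B(u)-1)}{\max\{g,g_B\}}\ge\frac{\rho_B(u)}{2\max\{g,g_B\}}.$$
Such items $u$ have total weight above $M/2$. By (5) and (6), the conditional expected decrease is at least
$$\sum_{u\in A:\ \rho_B(u)>BM}\frac{w_{uh}B}{2\rho_B(u)}\cdot\frac{\rho_B(u)}{2\max\{g,g_B\}}\ge\frac{BM}{8\max\{g,g_B\}}\ge\frac\lambda8.$$

Let $n'_B$ count learning activations with budget $B$. The total decrease cannot exceed the initial value plus the total increase, so
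$$\frac\lambda8\,\mathbb En'_B\le\frac{16\lambda^2T}B+L\,\mathbb En_B.$$
Multiply by $8B/\lambda$ and sum over the $2L$ budgets. The expected contribution of learning activations to $Y$ is at most $256\lambda LT+\frac14\mathbb EY$.

Steps 2–4 give $\mathbb EY\le O(TL^4)+\frac12\mathbb EY$. Hence $\mathbb EY=O(TL^4)$.

**Step 5: total cost.** There are almost surely finitely many proper activations. The best remaining item is activated only while its counter is at most that of another free item. Hence MFM terminates almost surely.

Between two outputs, suppose the last activation of the best remaining item has budget $B$. Its budgets in this period sum to at most $2\Lambda B$. At that last activation, another free item has at least as large a counter. That item can stop being free only through its own activation, so the same period contains a proper activation with budget at least $B$. All budgets together therefore sum to at most $(1+2\Lambda)Y$.

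Finally, summing over depths, chain indices and list positions gives $\sum_u1/\rho_B(u)\le1+2L^2$. By Lemma 3, an activation reads $O(BL^3)$ units in conditional expectation. The total is $O(TL^8)$. ∎

### B.8 Proof of Theorem 8

**Correctness.** A wrong ranking has a consecutive pair whose proposed better item wins with probability below $1/2$. By Hoeffding's inequality and a union bound over $t\le W$, this pair passes Line 3 with probability at most $We^{-\ell}=\delta/W$. Summing over $W=2,4,\dots$ bounds the error probability by $\delta$.

**Sample complexity.** Iteration $W$ makes at most $2W$ comparisons. It ends almost surely, since CB has boundedly many steps and each activation of MFM reads a unit with probability at least $1-e^{-1/n}$.

Suppose Line 2 proposes the true ranking. An adjacent pair with gap $x$ passes within $\lceil2\ell/x^2\rceil\le3\ell/x^2$ comparisons, except with probability $e^{-\ell}$. So if $W\ge3\ell H$, Line 3 succeeds with probability at least $1-n/W^2\ge15/16$.

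Let $W^*=C\big(U\log^9U+H\log(H/\delta)\big)$ for a large universal constant $C$. For $W\ge W^*$, we have $W\ge3\ell H$ and $T\ge25U$, so $T$ is sufficient. Each such iteration returns with conditional probability at least $7/8$. Thus CMV stops almost surely, and its expected cost is
$$O(W^*)\sum_{s\ge0}2^s8^{-s}=O(W^*).$$
By Lemma 6 and $n\le U$, we have $H\log H=O(U\log^3U)$. The stated bound follows. ∎
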